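\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\top}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of Vanishing Prediction Risk for the\\ Compressed Mixed-Effects Tensor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compressed mixed-effects tensor (CoMET) model of Sarkar, Khare and Srivastava replaces a large random-effects covariance by a randomly projected one. Its main theorem says that the posterior prediction risk tends to zero, and the existing argument combines block matrix inversion with a covering of the compressed covariance parameters. We give a short proof that needs neither. One affine substitution in the global shrinkage parameter keeps the conditional posterior mean close to generalized least squares, and the normal equations control the latter for all compressed covariances at once. With $p$ fixed effects and $N$ observations, the risk is $O(p/N)$, uniformly in the true coefficient, when the marginal error variance is bounded. Read literally, the original statement fails in two degenerate regimes, where that variance grows too fast or the random-effects covariates vanish too fast. A matching lower bound shows that our result implies the original statement along every sequence of models for which it is valid.
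\end{abstract}

Keywords: generalized least squares; half-Cauchy prior; mixed-effects model; prediction risk; random projection

\section{Introduction}

Bayesian mixed-effects models with tensor covariates have covariance parameters that are too large to sample directly. The CoMET model of \citet{SKS26} reduces them by a random projection in each mode, at the price of a misspecified likelihood. Theorem 3.1 of that paper justifies this reduction by asserting that the posterior prediction risk still tends to zero. The difficulty is that the working covariance and the amount of shrinkage are drawn from the posterior, so both depend on the errors that they act upon.

The only earlier proof we know is the one in \citet{SKS26}, which adapts the analysis of vector covariates in \citet{SKS25}. It rotates the model by the singular vectors of the design and inverts the marginal covariance in blocks. It then builds a net of compressed covariance factors, proves a Lipschitz estimate for the blocks, and sums chi-square tails over the net. Two of its steps also need repair. The bias bound (their Section A.3) identifies a ratio proportional to $\delta^{-4}$, where $\delta$ is the global shrinkage parameter, with a quantity free of $\delta$. The posterior mean of $\delta^{-4}$ is infinite, so excessive shrinkage remains to be ruled out. The variance bound (their Section A.2) treats the true errors as white noise, which omits the random effects.

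The risk under a half-Cauchy global scale is well studied in the normal means problem \citep{PS12,MM24,GY26}. That work relies on risk identities for a correctly specified spherical Gaussian model, which are not available here. We instead bound a posterior exponential moment by a change of variables, a device familiar from semiparametric Bernstein--von Mises theory \citep{CR15}. The substitution that suits the present problem is $\delta\mapsto2\delta+h$.

This paper proves the risk bound from two inequalities that hold for every data set, followed by one calculation with Gaussian moments. The only outside results used are tail bounds for the largest and smallest singular values of a Gaussian matrix. Section~\ref{sec:method} describes the model, and Section~\ref{sec:theory} states the bound and compares it with the original. The entire proof is in Section~\ref{sec:proof} of the supplementary material. Section~\ref{sec:sharp}, which that proof does not use, shows that the bound is sharp.

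\section{Methodology}\label{sec:method}
\subsection{Background}

The setting is that of \citet[Section 3]{SKS26}, with the asterisks dropped from their notation. Subject $i=1,\dots,n$ contributes $m_i$ observations, $N=\sum_i m_i$, and $m=\max_i m_i$. The vectorized third-order covariate tensors form the rows of $X_i\in\RR^{m_i\times p}$ and $Z_i\in\RR^{m_i\times q}$, where $p=p_1p_2p_3$ and $q=q_1q_2q_3$. Given the covariates, the responses are generated independently across subjects as
\begin{equation}\label{eq:true}
y_i=X_i\beta^0+\epsilon_i,\qquad \epsilon_i\sim\Ncal\{0,\tau^2(I_{m_i}+Z_i\Sigma^0Z_i^\T)\},
\end{equation}
where $\Sigma^0=\Sigma^0_3\otimes\Sigma^0_2\otimes\Sigma^0_1$ is positive semi-definite. Stacking the subjects gives $y$, $X$, $Z$ and $\epsilon$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semi-definite order. The extreme singular values of $X$ are $s_{\max}(X)$ and $s_{\min}(X)$, and their ratio is $\kappa(X)$.

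\subsection{The Compressed Posterior and Its Prediction Risk}

For $d=1,2,3$, let $k_d\le q_d$ and let $R_d,S_d\in\RR^{k_d\times q_d}$ have $\Ncal(0,1/k_d)$ entries, all independent of each other and of the data. The compressed covariance parameters are $\Gamma_d\in\RR^{k_d\times k_d}$. Put $k=k_1k_2k_3$ and $R=R_3\otimes R_2\otimes R_1$, and define $S$ and $\Gamma$ in the same way. The working model is
\begin{equation}\label{eq:work}
y\sim\Ncal(X\beta,\tau^2C),\qquad C=\diag(C_1,\dots,C_n),\qquad C_i=I_{m_i}+Z_iS^\T\Gamma RR^\T\Gamma^\T SZ_i^\T .
\end{equation}
The Horseshoe prior takes $\beta\sim\Ncal(0,\tau^2\delta^2\Lambda)$ given $\phi=(\Gamma,\Lambda,\delta)$, where $\Lambda=\diag(\lambda_1^2,\dots,\lambda_p^2)$. A priori, $\delta$, the $\lambda_j$ and the $\Gamma_d$ are independent, and $\delta$ has the half-Cauchy density $2/\{\pi(1+\delta^2)\}$ on $(0,\infty)$. The $\lambda_j$ are half-Cauchy and the $\Gamma_d$ are Gaussian, truncated as in (A1) and (A2) below.

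The conditional posterior mean of $\beta$ and the prediction risk are
\begin{equation}\label{eq:risk}
\bar\beta(\phi)=\{X^\T C^{-1}X+(\delta^2\Lambda)^{-1}\}^{-1}X^\T C^{-1}y,\qquad
\Risk=\frac1N\,\EE\|X\bar\beta(\phi)-X\beta^0\|^2 .
\end{equation}
Here $\EE$ averages first over the working posterior of $\phi$, and then over the true law of $(y,X,Z,R,S)$.

\section{Theoretical Properties}\label{sec:theory}

We keep the three assumptions of \citet{SKS26}.
\begin{enumerate}[label=(A\arabic*)]
\item The variance $\tau^2$ is known, and each $\lambda_j^2$ is restricted to $[a,1/a]$ for a constant $a\in(0,1]$.
\item The prior restricts $\|\Gamma_d\|$ to be at most a constant $b_d$, so that $\|\Gamma\|\le b=b_1b_2b_3$.
\item All entries of $X$ and $Z$ are independent, with laws $\Ncal(0,\sigma_X^2)$ and $\Ncal(0,\sigma_Z^2)$, respectively. The variance $\sigma_X^2>0$ is constant and, for a constant $\rho_0$,
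\[
\rho:=n\sigma_Z^4\Bigl(\prod_{d=1}^3\frac{q_d^6}{k_d^4}+\prod_{d=1}^3\frac{m^2}{k_d^4}\Bigr)=\frac{n\sigma_Z^4(q^6+m^6)}{k^4}\le\rho_0 .
\]
\end{enumerate}
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $(a,b,\tau,\sigma_X,\rho_0)$.

The true covariance enters our bound only through
\[
v=1+\sigma_Z^2\tr(\Sigma^0),
\]
which is the marginal variance of an entry of $\epsilon/\tau$. Assumption (A3) gives $\sigma_Z^2q\le(\rho_0/n)^{1/2}$. Hence $v=O(1)$ whenever the true random-effects variances, the diagonal entries of $\Sigma^0$, are bounded.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3) hold, $N\ge16$ and $2\le p\le N/2$. Then, for every $\beta^0$ and $\Sigma^0$,
\[
\Risk\lesssim\frac{v\,(p+k)}{N}.
\]
\end{theorem}

For comparison, Theorem 3.1 of \citet{SKS26} assumes (A1)--(A3), the growth conditions
\begin{equation}\label{eq:growth}
p=o(N),\qquad k^2\log k=o(p),\qquad k^2\log\log N=o(p),
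\end{equation}
and $\|\beta^0\|^2=o(N)$. We call such a sequence $\beta^0$ \emph{allowed}. Their conclusion is
\begin{equation}\label{eq:orig}
\Risk\le\EE\{\kappa^4(X)\}\biggl[\frac{2\|\beta^0\|^2}{N}O(r_1)+\frac{4\tau^2}{a^4}\Bigl\{\frac{N-p}{N\log N}O(r_2)+\frac{p+4e^{-p/8}}{N}O(b^3\rho)\Bigr\}\biggr]=o(1),
\end{equation}
where $r_1=nb^8\sigma_Z^8\{1+(q^{12}+m^{12})/k^8\}$ and $r_2=nb^5\sigma_Z^6(q^9+m^9)/k^6$. Let $B(\beta^0)$ be the middle expression in \eqref{eq:orig} with each $O(x)$ replaced by $x$.

\begin{corollary}\label{cor:orig}
Along any sequence of models satisfying (A1)--(A3) and \eqref{eq:growth}, $B(\beta^0)=o(1)$ for every allowed $\beta^0$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $v=O(1)$, then $\Risk=O(p/N)=o(1)$ uniformly in $\beta^0$. Thus \eqref{eq:orig} holds with its last factor $O(b^3\rho)$ understood as $O(1)$, and it holds verbatim if $\rho$ is bounded away from zero.
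\item For arbitrary $v$ and $\rho\le\rho_0$, we have $\Risk=o(1)$ for all allowed $\beta^0$ if and only if $vp/N=o(1)$. Likewise, $\Risk=O\{B(\beta^0)\}$ for all allowed $\beta^0$ if and only if $vp/N=O\{B(0)\}$.
\end{enumerate}
\end{corollary}

Part (i) recovers the original theorem using only the last of its three terms. The provisos on $v$ and $\rho$ are not stated in \citet{SKS26}, but no proof can simply omit them. Take $m_i=k_d=1$, fixed $q_d$, and $p$ of order $N^{1/2}$. If $\sigma_Z^2=N^{-1/2}$ and $\Sigma^0=NI_q$, then $vp/N$ has order one, and by part (ii) the risk need not vanish. If $\sigma_Z^2=N^{-1}$ and $\Sigma^0=I_q$, then the risk vanishes, but $B(0)=O(N^{-3/2})$ is too small to bound it. The second failure comes from an additive term $3p$ that is dropped at the end of their Section A.2. By part (ii), whenever either assertion in \eqref{eq:orig} is valid for a sequence of models, it follows from Theorem~\ref{thm:main}.

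\section{Discussion}

No covering is needed because (A3) already makes $(C-I_N)\epsilon$ small for all $\Gamma$ simultaneously: its squared norm is of order at most $kv$. The last two conditions in \eqref{eq:growth}, which paid for the size of the net, therefore relax to $k=O(p)$. The condition on $\|\beta^0\|$ disappears because the posterior of $\delta$ adapts to the signal. The priors on $\Gamma$ and $\Lambda$ matter only through their supports.

Like the original theorem, ours concerns an unstructured coefficient tensor, a known $\tau^2$ and truncated local scales. It does not cover the low-rank prior on the coefficient tensor that CoMET uses in practice.

\newpage
\begin{center}
\Large\textbf{Supplementary Material}
\end{center}
\appendix

\section{Upper Bound for the Prediction Risk}\label{sec:proof}
\subsection{Proof of Theorem \ref{thm:main}}

Almost surely $X$ has full column rank. Let $P$ be the orthogonal projection onto its column space, and set
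\[
c=\sup_{\|\Gamma\|\le b}\|C\|,\qquad
\Delta=\sup_{\|\Gamma\|\le b}\|(C-I_N)\epsilon\|,\qquad
\eta=\frac{s_{\max}(X)}{\sqrt N}+\frac{\sqrt N}{s_{\min}(X)}\ge2 .
\]
These variables do not involve $\phi$, the triple $(c,\Delta,\epsilon)$ is independent of $X$, and $I_N\preceq C\preceq cI_N$. We split the loss at the generalized least squares estimator $\hat\beta=\Omega X^\T C^{-1}y$, where $\Omega=(X^\T C^{-1}X)^{-1}$:
\[
N\Risk\le2\EE T_1+2\EE T_2,\qquad T_1=\|X(\bar\beta-\hat\beta)\|^2,\qquad T_2=\|X(\hat\beta-\beta^0)\|^2 .
\]
Rotation invariance of $X$ gives $\EE P=(p/N)I_N$. We apply Lemmas~\ref{lem:T1} and~\ref{lem:T2}, respectively, and then the moment bounds of Lemma~\ref{lem:mom}, to obtain
\begin{align}
\EE T_1&\le4\tau^2(p+1)\,\EE\bigl[c\{\log(3/a)+c+2\eta\}\bigr]\lesssim p,\label{eq:ET1}\\
\EE T_2&\le\frac{2p}{N}\,\EE(c^2\|\epsilon\|^2)+2\,\EE(c^2\Delta^2)\lesssim v(p+k).\notag
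\end{align}
Since $v\ge1$, adding these bounds gives the result. \qed

\subsection{Upper Bound for $T_2$}

\begin{lemma}\label{lem:T2}
If $\|\Gamma\|\le b$, then $T_2\le c^2(\|P\epsilon\|+\Delta)^2$.
\end{lemma}

\begin{proof}
The vector $w=X(\hat\beta-\beta^0)$ satisfies $Pw=w$, and the normal equations give
\begin{equation}\label{eq:normal}
PC^{-1}w=PC^{-1}\epsilon=P\epsilon-PC^{-1}(C-I_N)\epsilon .
\end{equation}
Because $\|PC^{-1}\|\le1$, it follows that $\|w\|^2/c\le w^\T C^{-1}w=w^\T PC^{-1}w\le\|w\|(\|P\epsilon\|+\Delta)$.
\end{proof}

\subsection{Upper Bound for $T_1$}

\begin{lemma}\label{lem:T1}
Given $(y,X,Z,R,S)$ and $(\Gamma,\Lambda)$, the posterior mean of $T_1$ is at most $4\tau^2(p+1)\,c\log(3c\eta^2/a)$.
\end{lemma}

\begin{proof}
Put $M_\delta=\Omega+\delta^2\Lambda$ and $Q(\delta)=\hat\beta^\T M_\delta^{-1}\hat\beta$. By \eqref{eq:risk}, $\hat\beta-\bar\beta=\Omega M_\delta^{-1}\hat\beta$. Since $X^\T X\preceq c\,\Omega^{-1}$ and $\Omega\preceq M_\delta$,
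\[
T_1\le c\,\hat\beta^\T M_\delta^{-1}\Omega M_\delta^{-1}\hat\beta\le c\,Q(\delta).
\]
As a function of $\beta$, the working likelihood is proportional to the $\Ncal(\beta,\tau^2\Omega)$ density at $\hat\beta$. Integrating out $\beta$ shows that the conditional posterior density of $\delta$ is
\[
f(\delta)\propto(1+\delta^2)^{-1}(\det M_\delta)^{-1/2}e^{-Q(\delta)/(2\tau^2)},\qquad\delta>0 .
\]

Let $L=c\eta^2/a\ge4$ and $h=(L/N)^{1/2}$. The eigenvalues of $N\Omega$ lie in $[\eta^{-2},c\eta^2]$ and those of $\Lambda$ lie in $[a,1/a]$, so $\Omega\preceq h^2\Lambda\preceq L^2\Omega$. Together with $4\delta^2+h^2\le(2\delta+h)^2\le8\delta^2+2h^2$, this yields
\[
2M_\delta\preceq M_{2\delta+h}\preceq9L^2M_\delta,\qquad1+(2\delta+h)^2\le6L(1+\delta^2).
\]
In particular, $Q(2\delta+h)\le Q(\delta)/2$ and $\det M_{2\delta+h}\le(3L)^{2p}\det M_\delta$. Therefore
\[
e^{Q(\delta)/(4\tau^2)}f(\delta)\le(3L)^{p+1}\cdot2f(2\delta+h).
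\]
Now integrate over $\delta>0$, noting that $\int_0^\infty2f(2\delta+h)\,d\delta\le1$. Jensen's inequality then gives
\[
\int_0^\infty Q(\delta)f(\delta)\,d\delta\le4\tau^2(p+1)\log(3L).\qedhere
\]
\end{proof}

\subsection{Auxiliary Lemma}

For a random variable $\xi\ge0$, write $\xi=O_*(x)$ if $(\EE\xi^r)^{1/r}\le K_rx$ for every $r\ge1$, where $K_r$ depends only on $r$ and $(a,b,\tau,\sigma_X,\rho_0)$. Such bounds multiply, by H\"older's inequality. Any number of them with common constants can be added, by Minkowski's inequality. Neither rule requires independence. We use three facts about Gaussian variables, in which $G$ is an $s\times t$ matrix of independent $\Ncal(0,1)$ entries.
\begin{enumerate}[label=(F\arabic*)]
\item For $x>0$, $\PP(\|G\|>\sqrt s+\sqrt t+x)\le e^{-x^2/2}$ \citep[Theorem II.13]{DS01}. Hence $\|G\|^2=O_*(s+t)$.
\item For $s\ge t\ge2$, $j=s-t+1$ and $x>0$, $\PP\{\sqrt s/s_{\min}(G)\ge x\}\le(s/x)^j/j!$ \citep[proof of Lemma 4.1]{CD05}.
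\item A centered Gaussian vector $g$ has $\|g\|^2=O_*(\EE\|g\|^2)$, because $\|g\|^2$ is a nonnegative combination of $\chi_1^2$ variables. Consequently, if $g$ is conditionally centered Gaussian and the conditional mean of $\|g\|^2$ is $O_*(x)$, then $\|g\|^2=O_*(x)$.
\end{enumerate}
The first product bound in \eqref{eq:blocks} below also appears in \citet{SKS26}. Treating a Kronecker projection one mode at a time is standard in the sketching literature; see, for example, \citet{Ahle20}.

\begin{lemma}\label{lem:mom}
In the setting of Theorem~\ref{thm:main},
\[
\EE\eta^8\lesssim1,\qquad\|\epsilon\|^2=O_*(Nv),\qquad c=O_*(1),\qquad\Delta^2=O_*(kv).
\]
\end{lemma}

\begin{proof}
Take $G=X/\sigma_X$ in (F2). Then $j>N/2\ge8$ and $j!\ge(j/e)^j$, so the probability there is at most $(2e/x)^9$ for $x\ge2e$. With (F1), this gives $\EE\eta^8\lesssim1$.

Given $Z_i$, the mean of $\|\epsilon_i\|^2$ is $\tau^2\{m_i+\|Z_i(\Sigma^0)^{1/2}\|_F^2\}$, where $\|\cdot\|_F$ is the Frobenius norm. Two applications of (F3) give $\|\epsilon_i\|^2=O_*(m_iv)$, and so $\|\epsilon\|^2=O_*(Nv)$.

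Let $\ell=q+m$. The operator norm is multiplicative over Kronecker products and $k_d\le q_d$, so (F1) gives
\[
\|R\|^2=O_*(\ell/k),\qquad\|S\|^2=O_*(\ell/k),\qquad\|Z_i\|^2=O_*(\sigma_Z^2\ell),\qquad\|Z_i^\T\epsilon_i\|^2=O_*(\sigma_Z^2\ell^2v).
\]
Write $S=(S_3\otimes I\otimes I)(I\otimes S_2\otimes I)(I\otimes I\otimes S_1)$ and apply the factors to $Z_i^\T\epsilon_i$ in turn. Each factor $A$ is a centered Gaussian matrix with $\EE(A^\T A)=I$, independent of the vector it multiplies. Three applications of (F3) therefore give $\|SZ_i^\T\epsilon_i\|^2=O_*(\sigma_Z^2\ell^2v)$. By \eqref{eq:work}, for all $\|\Gamma\|\le b$,
\begin{equation}\label{eq:blocks}
\begin{aligned}
\|C_i-I_{m_i}\|^2&\le b^4\|R\|^4\|S\|^4\|Z_i\|^4=O_*(\sigma_Z^4\ell^6/k^4),\\
\|(C_i-I_{m_i})\epsilon_i\|^2&\le b^4\|R\|^4\|S\|^2\|Z_i\|^2\|SZ_i^\T\epsilon_i\|^2=O_*(kv\,\sigma_Z^4\ell^6/k^4).
\end{aligned}
\end{equation}
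These upper bounds do not involve $\Gamma$, so their sums over $i$ dominate $(c-1)^2$ and $\Delta^2$, respectively. Finally, $n\sigma_Z^4\ell^6/k^4\le32\rho_0$ by (A3).
\end{proof}

\section{Sharpness and Comparison with the Original Statement}\label{sec:sharp}
\subsection{Proof of Corollary \ref{cor:orig}}

Conditions \eqref{eq:growth} imply $k=o(p)$, so for large $N$ Theorem~\ref{thm:main} applies and gives $\Risk\lesssim vp/N$. Since $1\le\kappa(X)\le\eta^2$, Lemma~\ref{lem:mom} gives $1\le\EE\{\kappa^4(X)\}\lesssim1$. Also, $r_1\le2b^8\rho^2/n$ and $r_2\le b^5\rho^{3/2}/n^{1/2}$ are bounded. Hence, for allowed $\beta^0$,
\[
\rho p/N\lesssim B(0)\le B(\beta^0)=B(0)+O(\|\beta^0\|^2/N)=o(1).
\]
This proves the opening claim, part (i), and both ``if'' statements in part (ii).

For the converses, take the allowed sequence $\beta^0$ from Lemma~\ref{lem:lower}. It satisfies $vp/N\lesssim\Risk$ and $B(\beta^0)=B(0)+o(p/N)$. Thus $\Risk=o(1)$ forces $vp/N=o(1)$. Because $v\ge1$, $\Risk=O\{B(\beta^0)\}$ forces $vp/N=O\{B(0)\}$. \qed

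\subsection{Lower Bound for the Prediction Risk}

\begin{lemma}\label{lem:lower}
Suppose that (A1)--(A3) hold, $p=o(N)$ and $k=o(p)$. For all large $N$, there is a $\beta^0$ with $\|\beta^0\|^2=p/N$ and $\Risk\gtrsim vp/N$.
\end{lemma}

\begin{proof}
We start with the hypercube argument of \citet{As83}. Draw $\beta^0$ uniformly from $\{\pm N^{-1/2}\}^p$, and write $\epsilon_i=Z_i\alpha_i+e_i$ with independent $\alpha_i\sim\Ncal(0,\tau^2\Sigma^0)$ and $e_i\sim\Ncal(0,\tau^2I_{m_i})$. Condition on $X,Z,R,S$, the $\alpha_i$, and all coordinates of $\beta^0$ except the $j$-th. The two possible laws of $y$ are Gaussian with covariance $\tau^2I_N$, and their means are at most $2\eta$ apart. Any guess of the sign of $\beta_j^0$, even a randomized one, is therefore wrong with probability at least $\Phi(-\eta/\tau)$, where $\Phi$ is the standard normal distribution function.

A wrong sign of $\bar\beta_j$ contributes at least $1/N$ to $\|\bar\beta-\beta^0\|^2$, and $s_{\min}^2(X)\ge N/\eta^2$. The average of $N\Risk$ over the hypercube is thus at least $p\,\EE\{\eta^{-2}\Phi(-\eta/\tau)\}$. Since $\PP(\eta\le2\EE\eta)\ge1/2$ and $\EE\eta\lesssim1$, some vertex $\beta^0$ has $N\Risk\gtrsim p$.

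Fix that vertex. Equation \eqref{eq:normal} gives
\[
\|P\epsilon\|\le T_2^{1/2}+\Delta\le\|X(\bar\beta-\beta^0)\|+T_1^{1/2}+\Delta .
\]
Squaring, taking expectations, and using \eqref{eq:ET1} and Lemma~\ref{lem:mom}, we get
\[
\tau^2vp=\EE\|P\epsilon\|^2\lesssim N\Risk+p+kv\lesssim N\Risk+kv .
\]
As $k=o(p)$, the term $kv$ can be absorbed into the left side for large $N$.
\end{proof}

\end{document}
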